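# Instrument-Armed Bandits with Arbitrarily Many Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an instrument-armed bandit (IAB), a subject assigned to one treatment may take another. Existing IAB algorithms for causal effects estimate and invert the matrix of compliance probabilities, so they need more subjects than there are treatments. We show that, under homogeneous effects, the number of treatments is irrelevant if later subjects are assigned the treatments that earlier noncompliers took. When a share $p>1/2$ of subjects comply and the rest behave arbitrarily, the minimax error for a treatment's mean from $n$ subjects with noise level $\sigma$ is asymptotically $\sigma/((2p-1)\sqrt n)$, exactly as with two treatments. No design with a bounded number of stages is uniformly consistent, and for $p<1/2$ no design at all is. If there are no defiers, however, any positive share of compliers suffices. For $p\le1/2$ the minimax error is then $n^{-1/2+(\log\theta+o(1))/\log\log n}$, where $\theta=(1-p)/p$. We use these results to reduce IABs to ordinary bandits. This characterizes the minimax compliers' regret for every star-shaped class of reward functions, including linear and Lipschitz classes.

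# 1 Introduction

A trial on human subjects controls which treatment is assigned but not which is taken. Kallus [19] formalized the resulting bandit problem as the instrument-armed bandit (IAB). He argued that an experimenter who seeks the best treatment should measure regret on the compliers, and he showed that this regret can be made logarithmic when effects are homogeneous. His algorithms try every arm, estimate how often each assignment leads to each treatment, and invert the resulting matrix.

This is feasible only when there are few treatments. Much of bandit theory concerns doses, schedules and combinations, where the treatments far outnumber the subjects and the rewards have some structure. Such structure says nothing about how subjects deviate. The difficulty arises even in a trial of two drugs, since a subject who refuses the assigned drug may turn to any of a vast number of other regimens, each with its own unknown effect. It is therefore unclear how much of bandit theory survives noncompliance.

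We show that an IAB can do essentially whatever an ordinary bandit can do by exploring first and then committing, and in the worst case no more. This holds for any number of treatments, provided that most subjects comply or that there are no defiers. The method uses a feature particular to the IAB: every treatment a subject takes is also an arm, so the experimenter can follow the noncompliers. With a compliant majority, doing so produces a subcritical branching process whose alternating sum of rewards is an unbiased and minimax-optimal estimate. With a compliant minority, the process can be supercritical and the sum can diverge. We show that it can be resummed from noisy data, and we find the precise cost of doing so.

# 2 The Instrument-Armed Bandit Problem with Many Treatments

We use the model of [19]. There are $m$ treatments, each of which is also an arm. A unit has a *compliance type* $\chi:[m]\to[m]$ and potential rewards $Y(1),\dots,Y(m)$. When assigned $z$, it takes treatment $\chi(z)$. It is a *complier* if $\chi$ is the identity $\iota$.

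> **The instrument-armed bandit problem**
>
> In round $t=1,2,\dots$, a hidden unit $(\chi_t,Y_t(\cdot))$ is drawn independently from a fixed population. The experimenter chooses $Z_t\in[m]$ and observes $X_t=\chi_t(Z_t)$ and $Y_t=Y_t(X_t)$.

Write $\mu_x=\mathbb E Y(x)$, $\mu^*=\max_x\mu_x$, $\tilde\mu_z=\mathbb EY(\chi(z))$, $P_{zx}=\mathbb P(\chi(z)=x)$ and $p_\iota=\mathbb P(\chi=\iota)$. Two assumptions are in force throughout.

**Assumption 1** (Homogeneity). $\mathbb E[Y(x)-Y(x')\mid\chi]=\mu_x-\mu_{x'}$ for all $x,x'$.

**Assumption 2** (Bounded rewards). $Y(x)\in[-1,1]$ for all $x$.

Asm. 1 allows the level of a unit's rewards to be confounded with its compliance type. It implies that $\mathbb E[Y(x)\mid\chi]-\mu_x$ does not depend on $x$. This variable has mean zero, which gives the identity [19, Thm. 6]

$$\mathbb E[Y(\chi(z))-\mu_{\chi(z)}]=0,\qquad\text{that is,}\qquad\tilde\mu=P\mu.\tag{1}$$

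The *compliers' regret* $\mathrm{CRegret}(T)$ is the reward lost by compliers in $T$ rounds, relative to their best treatment. Under Asm. 1,

$$\mathbb E\,\mathrm{CRegret}(T)=p_\iota\,\mathbb E\sum_{t=1}^T(\mu^*-\mu_{Z_t}).\tag{2}$$

For $p\in(0,1)$, let $\mathcal M_p$ be the class of instances with $p_\iota\ge p$ and any number of treatments. We first study the estimation of one treatment's mean from $n$ rounds. For a class $\mathcal I$ of instances, let

$$\mathrm{Risk}_n(\mathcal I)=\sup_m\ \inf_{\pi,\hat\mu_1}\ \sup_{m\text{-armed instances in }\mathcal I}\big(\mathbb E_\pi(\hat\mu_1-\mu_1)^2\big)^{1/2},$$

where $\pi$ ranges over bandit algorithms. Because of the supremum over $m$, an algorithm can try only a vanishing fraction of the arms. We write

$$\theta=(1-p)/p,\qquad\ell(n)=\log n/\log\log n.$$

Constants and asymptotic notation may depend on $p$, but never on $m$ or on the instance. A *sign* is a random variable with values $\pm1$.

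## 2.1 Background and Related Literature

The use of assignment as an instrument is classical [3]. Bandits with observed noncompliance were introduced in [10], and the compliers' regret in [19]. The logarithmic bounds of [19] require of order $m\log T$ or more exploratory pulls of each of the $m$ arms. Della Penna [9] gives a parameter-free method that explores uniformly until the estimate of $P$ can be safely inverted. Zhao et al. [25] study pure exploration in a confounded linear model, whose noncompliance case has dimension $m$. Oprescu et al. [23] give efficient adaptive designs for a binary instrument. Adaptive choice of instruments in nonlinear models is studied in [1, 7], and nonparametric instrumental regression is in general an ill-posed problem [22]. We know of no earlier guarantee that is free of $m$ without a model for the map from assignments to treatments.

For $p>1/2$, equation (1) is a diagonally dominant linear system. Computing one coordinate of such a system by random walks goes back to von Neumann and Ulam [13]. Modern sublinear-time solvers [2, 12] develop this idea, with an oracle for exact diagonal entries and right-hand sides. Thm. 1 and Lemma 7 adapt it to noisy and confounded samples. For $p\le1/2$ we combine Fredholm's determinant bounds [14] with Padé approximation, which Chisholm [8] applied to integral equations with known kernels. Our contribution there is a statistical version with an unknown kernel, together with its sharp rate.

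The matching lower bound uses a Riesz product and broadcasting on trees [11]. It relies on the observation that conditioning cannot strengthen the influence along an edge [6]. A different threshold at one half occurs in lossy population recovery [24]. Our reductions use a Bernoulli factory [18], the centroid cutting-plane method [17], and Levin's multiscale sampling strategy (see [16]). Regret of order $T^{2/3}$ when information is costly is familiar from partial monitoring [5].

# 3 Learning a Treatment's Mean

## 3.1 A Compliant Majority

Our first design has no tuning parameters and never estimates $P$.

> **Referral($z$)**
>
> Start with $V=0$ and one ticket $(z,+1)$. While tickets remain:
> 1. remove a ticket $(x,s)$, pull $x$, and observe $(X,Y)$;
> 2. add $sY$ to $V$;
> 3. if $X\ne x$, create the two tickets $(x,s)$ and $(X,-s)$.
>
> Return $V$.

**Example 1.** The first subject is assigned drug A and takes B instead. We then assign a second subject to A and a third to B. If both comply, the estimate of A's mean is $Y_1+Y_2-Y_3$. The per-protocol estimate $Y_2$ would be biased, because those who accept A are a selected group. Referral retains the outcome of the subject who refused and subtracts an estimate of the mean of what that subject took.

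Call $\sigma$ a *noise level* of an instance if $\mathbb E(Y(\chi(z))-\mu_{\chi(z)})^2\le\sigma^2$ for all $z$. Every instance has noise level $2$. Let $\mathcal M_{p,\sigma}$ consist of the instances in $\mathcal M_p$ with noise level $\sigma$.

**Theorem 1.** *Suppose $P_{xx}\ge p>1/2$ for all $x$, and let $\sigma$ be a noise level. Then Referral($z$) makes at most $1/(2p-1)$ pulls in expectation, and*

$$\mathbb EV=\mu_z,\qquad\operatorname{Var}V\le\sigma^2/(2p-1).$$

All proofs follow the references. The proof of Thm. 1 applies unchanged to a continuum of treatments, with no smoothness assumption on $\mu$. Averaging independent runs is optimal, including the constant.

**Theorem 2.** *For $p\in(1/2,1)$ and $\sigma\in(0,1]$,*

$$\lim_{n\to\infty}\sqrt n\,\mathrm{Risk}_n(\mathcal M_{p,\sigma})=\frac{\sigma}{2p-1}.$$

*The same limit holds if only instances with $m=2$ are allowed.*

## 3.2 The Need for Adaptivity and for a Majority

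A design has *$B$ stages* if its rounds fall into $B$ batches and the arms of each batch are chosen using only earlier batches. A conventional randomized trial has one stage.

**Theorem 3.** *Let $0<p<a<1$. There is $\delta>0$, depending only on $p$ and $a$, such that the following holds whenever $m\ge4nB$. Every $B$-stage design with $n$ rounds has root-mean-square error for $\mu_1$ at least*

$$\tfrac\delta2\min\Big\{1,\big(\tfrac{1-a}{a}\big)^B\Big\}$$

*on some $m$-armed instance in $\mathcal M_p$ with $\sigma_{\min}(P)\ge|2a-1|$.*

Thus no design with a fixed number of stages is uniformly consistent, however rare noncompliance is. The root-$n$ rate requires $\Omega(\log n)$ stages. Referral attains this order when all open tickets are served in parallel, since their expected number is multiplied by at most $2(1-p)$ in each stage.

Every algorithm is an $n$-stage design. Taking $p<a<1/2$ therefore shows that $\mathrm{Risk}_n(\mathcal M_p)$ does not tend to zero when $p<1/2$. This remains true when $P$ is required to be well conditioned.

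## 3.3 A Compliant Minority

The instances in Thm. 3 contain subjects whose choice of substitute depends on what they were offered. A standard behavioral restriction (see, e.g., [4]) excludes them.

**Assumption 3** (No defiers). Each unit has a default treatment $x^\circ$ such that $\chi(z)\in\{z,x^\circ\}$ for all $z$.

The default is not known in advance and may vary across units. Asm. 3 holds if subjects maximize utility and an assignment makes only the assigned treatment more attractive. For $m=2$ it is the monotonicity condition of [3]. Let $\mathcal N_p\subset\mathcal M_p$ consist of the instances that satisfy it.

**Theorem 4.** *For every $p\in(0,1/2]$,*

$$\mathrm{Risk}_n(\mathcal N_p)=n^{-\frac12+\frac{\log\theta+o(1)}{\log\log n}}.$$

So any positive share of compliers gives an almost parametric rate. For $p<1/2$, the loss relative to $n^{-1/2}$ is smaller than every power of $n$ and larger than every power of $\log n$.

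To describe the estimator, set $M_{zx}=\mathbb I[x\ne z]P_{zx}/P_{zz}$ and $u_z=\tilde\mu_z/P_{zz}$. Then (1) reads $(I+M)\mu=u$. Define

$$g_j(z)=(M^ju)_z,\qquad G_z(w)=\sum_{j\ge0}g_j(z)w^j=\big((I-wM)^{-1}u\big)_z.$$

As a rational function, $G_z$ satisfies $G_z(-1)=\mu_z$. Referral in effect sums the series at $w=-1$, but its radius of convergence may be as small as $1/\theta$. Under Asm. 3, however, $G_z$ is a ratio of two polynomials whose $j$th coefficients are at most

$$e_j=C_0^{\,j+1}/\sqrt{j!}$$

in absolute value, where $C_0\ge1$ depends only on $p$ (Lemma 2). A few coefficients of $G_z$ then nearly determine $G_z(-1)$, whatever $m$ is. Below, $[w^j]$ extracts the coefficient of $w^j$.

> **Probe($z,k,L$)**
>
> Set $x_0=z$. For $j=0,\dots,k$, pull $x_j$ until $L$ units have taken it. For this block of pulls, let
> - $W_j$ be the number of units that refused, divided by $L$;
> - $A_j$ be the sum of all rewards, divided by $L$;
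> - $x_{j+1}$ be the treatment taken by the first unit that refused, or $x_j$ if none did.
>
> Return $\tilde g_j=W_0\cdots W_{j-1}A_j$ for $j=0,\dots,k$.

> **Padé($z,k,L,r$)**
>
> Average $r$ probes to get $\hat G(w)=\sum_{j\le k}\hat g_jw^j$. Consider polynomials $\hat D,\hat U$ of degree at most $k$, with $\hat D(-1)=1$ and $j$th coefficients in $[-2e_j,2e_j]$. Among these, minimize
> $$\max_{j\le k}\ \theta^{-j}\big|[w^j](\hat D\hat G-\hat U)\big|.$$
> Return $\hat U(-1)$.

The minimization is a linear program in $2k+2$ variables, and we will take $k\sim\ell(n)$.

# 4 Compliers' Regret with Structured Rewards

Let treatments $1,\dots,K$ be those under study. We assume that the best treatment is among them and that $(\mu_1,\dots,\mu_K)$ lies in a known class $\mathcal F\subset[0,1/2]^K$. Any other treatments are outside options with unknown means. Let $\mathrm{Regret}_T(\mathcal I,\mathcal F)$ be the supremum over $m\ge K$ of the minimax expected compliers' regret over such instances in $\mathcal I$. Upper bounds on it cover in particular the case $K=m$.

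Our benchmark is an ordinary $K$-armed bandit, without noncompliance, in which arm $z$ returns a sign with mean $f_z$. An algorithm makes a random number $N$ of pulls and then recommends an arm $\hat z$. Let

$$\Phi_T(\mathcal F)=\inf_{\text{algorithms}}\ \sup_{f\in\mathcal F}\ \mathbb E\big[N+T(\max_zf_z-f_{\hat z})\big].$$

This is the value of exploring at unit cost and then committing for $T$ rounds. Call $\mathcal F$ *star-shaped* if $\lambda\mathcal F\subset\mathcal F$ for all $\lambda\in[0,1]$. The usual linear, sparse, low-rank, Lipschitz, concave and kernel classes have this property.

**Theorem 5.** *For each $p\in(0,1)$ there is a constant $C$ such that, for all $K$, all star-shaped $\mathcal F$ and all $T\ge3$:*

*(a)* $\mathrm{Regret}_T(\mathcal M_p,\mathcal F)\ge\mathrm{Regret}_T(\mathcal N_p,\mathcal F)\ge\Phi_T(\mathcal F)/C$;

*(b) if $p>1/2$, then* $\mathrm{Regret}_T(\mathcal M_p,\mathcal F)\le C\,\Phi_T(\mathcal F)$;

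*(c)* $\mathrm{Regret}_T(\mathcal N_p,\mathcal F)\le T^{C/\log\log T}\big(\Phi_T(\mathcal F)+T^{2/3}\big)$.

The constant does not depend on $K$ or $\mathcal F$, which may grow with $T$. The upper bounds use an arbitrary bandit algorithm as a black box and do not need $\mathcal F$ to be star-shaped. The additive term in (c) is of the order of $\Phi_T$ for two unrestricted treatments. Together, (a) and (b) show that with a compliant majority, exploring and then committing is minimax optimal up to a constant for every star-shaped class.

**Example 2.** If expected simple regret $s(n)$ is attainable with $n$ ordinary pulls, then $\Phi_T\le\min_n\{n+Ts(n)\}$. Standard bounds [20, 21] give the following compliers' regret for $p>1/2$, up to logarithmic factors. Under Asm. 3 the same bounds hold for every $p>0$, up to a factor $T^{o(1)}$.

| Mean rewards | $s(n)$ | Compliers' regret |
|---|---|---|
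| $K$ unrelated treatments | $\sqrt{K/n}$ | $K^{1/3}T^{2/3}$ |
| Linear in $d$ features, e.g., additive over $2^d$ drug combinations | $d/\sqrt n$ | $(dT)^{2/3}$ |
| Lipschitz on an arbitrarily fine grid in $[0,1]^d$ | $n^{-1/(d+2)}$ | $T^{(d+2)/(d+3)}$ |

The factor $T^{C/\log\log T}$ in (c) cannot be removed when $p<1/2$. For a trial of two treatments we can identify the constant in its exponent.

**Theorem 6.** *For every $p\in(0,1/2]$,*

$$\mathrm{Regret}_T\big(\mathcal N_p,[0,1/2]^2\big)=T^{\frac23+\frac{(4/9)\log\theta+o(1)}{\log\log T}}.$$

# 5 Conclusion

An adaptive trial can correct for noncompliance without learning the compliance matrix, by assigning what noncompliers took. With a compliant majority, arbitrarily many treatments are asymptotically no harder than two for estimating a mean. Without defiers, any positive share of compliers suffices, at a subpolynomial cost whose leading exponent we determined. In both cases the compliers' regret reduces to pure exploration in an ordinary bandit.

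The results require homogeneity, and they require that whatever a subject takes can also be assigned. The regret lower bounds use outside options, so a particular class with $K=m$ may be easier. The constant $C_0$ grows very quickly as $p$ decreases, and the results for $p\le1/2$ should be read as asymptotic. We have not determined $\mathrm{Risk}_n(\mathcal M_{1/2})$.

# Proofs of Estimation Bounds

*Proof of Thm. 1.* The number of tickets starts at one and is never negative. Each pull changes it by $\pm1$, with conditional mean at most $-(2p-1)$. By optional stopping, the number $N$ of pulls satisfies $\mathbb EN\le1/(2p-1)$.

Consider $V+\sum s\mu_x$, where the sum is over the open tickets $(x,s)$. This quantity starts at $\mu_z$. Serving a ticket $(x,s)$ changes it by $s(Y-\mu_X)$, whether or not $X=x$. At termination, therefore,

$$V-\mu_z=\sum_{t\le N}s_t(Y_t-\mu_{X_t}).$$

Each $s_t$ is fixed before round $t$. By (1), the right side is a stopped martingale whose squared $L^2$ norm is at most $\sigma^2\,\mathbb EN$. Both claims follow. $\square$

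All our lower bounds use confounding to make the reward independent of the treatment taken.

**Lemma 1.** *Let $P$ be a stochastic matrix and let $\|\mu\|_\infty\le\delta\le1/4$. Suppose that either*

*(i) $(1-4\delta)P_{zz}\ge p$ for all $z$, or*

*(ii) $(1+4\delta)P_{zx}\le(1-p)q_x$ for all $x\neq z$, for some probability vector $q$.*

*Then there is an instance with these $P$ and $\mu$ in which a pull of $z$ returns a sign with mean $(P\mu)_z$, independent of $X$. It belongs to $\mathcal M_p$ in case (i) and to $\mathcal N_p$ in case (ii).*

*Proof.* Put $\tilde\mu=P\mu$. Give each unit a uniform sign $S$, and let

$$P^S_{zx}=P_{zx}\big(1+2S(\tilde\mu_z-\mu_x)\big).$$

This matrix is stochastic, and its entries lie between $(1-4\delta)P_{zx}$ and $(1+4\delta)P_{zx}$. Independently of $S$, make the unit a complier with probability $p$. Otherwise proceed as follows.

- In case (i), draw each $\chi(z)$ from row $z$ of $(P^S-pI)/(1-p)$.
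- In case (ii), draw $x^\circ\sim q$. For each $z\ne x^\circ$, set $\chi(z)=x^\circ$ with probability $P^S_{zx^\circ}/((1-p)q_{x^\circ})$. In all other cases set $\chi(z)=z$.

Either way, $\mathbb P(\chi(z)=x\mid S)=P^S_{zx}$. Given $(S,\chi)$, let $Y(x)$ be a sign with mean $\mu_x+S/2$. Then Asm. 1 holds, $\mathbb EY(x)=\mu_x$, and

$$\mathbb E\big[Y(x)\,\mathbb I[\chi(z)=x]\big]=P_{zx}\mu_x+P_{zx}(\tilde\mu_z-\mu_x)=P_{zx}\tilde\mu_z.\qquad\square$$

*Proof of Thm. 2.* Average $r=\lfloor(2p-1)n-n^{3/4}\rfloor$ runs of Referral($1$), and return $0$ if they need more than $n$ pulls. The Azuma–Hoeffding inequality, applied to the total number of tickets, bounds the probability of that event by $e^{-\sqrt n/2}$. The mean square error is thus at most $\sigma^2/((2p-1)r)+e^{-\sqrt n/2}$, which gives the upper bound.

For the lower bound, fix a small $\delta>0$ and let $a=p/(1-4\delta)$. Apply Lemma 1(i) with $m=2$, $P_{11}=P_{22}=a$ and $\mu=(v,-v)$, where $|v|\le\delta$. The law of $X$ does not depend on $v$, and $Y$ is an independent sign with mean $\pm(2a-1)v$. So either arm has Fisher information at most $I=(2a-1)^2/(1-\delta^2)$ about $v$.

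The van Trees inequality [15] bounds the minimax mean square error below by $(nI+\pi^2/\delta^2)^{-1}$. Multiplying all rewards by $\sigma/(1+\delta)$ puts these instances in $\mathcal M_{p,\sigma}$. Let $n\to\infty$ and then $\delta\to0$. $\square$

*Proof of Thm. 3.* Let $\delta=(1-p/a)/4$ and $\vartheta=(1-a)/a$. Let $z_0=1$, and draw distinct $z_1,\dots,z_B$ uniformly from the other arms. Let $\Pi$ be the permutation matrix of the cycle $z_0\to z_1\to\dots\to z_B\to z_0$, and put $P=aI+(1-a)\Pi$. Since $\Pi$ is orthogonal, $\sigma_{\min}(P)\ge|2a-1|$. Define

$$h_{z_j}=\delta\min\{1,\vartheta^B\}(-1/\vartheta)^j,$$

with $h=0$ elsewhere. Then $\|h\|_\infty\le\delta$, and $Ph$ vanishes except at $z_B$. Apply Lemma 1(i) with $\mu=h$ and with $\mu=-h$. The two experiments can be coupled to agree until $z_B$ is pulled.

Reveal $z_j$ to the experimenter at the end of stage $j$. Say that stage $j$ *guesses* if it pulls one of $z_j,\dots,z_B$. As long as no stage has guessed, each unrevealed arm of the cycle is conditionally uniform on at least $m-n-B$ labels. Some stage therefore guesses with probability at most $nB/(m-n-B)\le1/2$. Otherwise $z_B$ is never pulled, and the estimate is the same under both signs. The average mean square error is thus at least $h_1^2/2$. $\square$

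We turn to the upper bound in Thm. 4. In Lemmas 2–4, the instance is in $\mathcal N_p$ with $p\le1/2$, so $\theta\ge1$.

**Lemma 2.** *For a suitable $C_0=C_0(p)\geq 1$, there are polynomials $D$ and $U_z$, $z\in[m]$, with $j$th coefficients in $[-e_j,e_j]$, such that*

$$DG_z=U_z,\qquad D(-1)=1,\qquad U_z(-1)=\mu_z.$$

*Proof.* We first bound the inverse of $I+M$. Let $\operatorname{osc}f=\max f-\min f$. For any unit, Asm. 3 implies that the function $z\mapsto f_z-f_{\chi(z)}$ takes values in $[\min f-f_{x^\circ},\max f-f_{x^\circ}]$. For a complier it vanishes. Averaging over units gives $\operatorname{osc}(f-Pf)\le(1-p)\operatorname{osc}f$, so $\operatorname{osc}Pf\ge p\operatorname{osc}f$. Hence

$$\|f\|_\infty\le\|Pf\|_\infty+\operatorname{osc}f\le(3/p)\|Pf\|_\infty.$$

Since $I+M=\operatorname{diag}(P_{zz})^{-1}P$, we get $\|(I+M)^{-1}\|_\infty\le3/p$.

Let $q$ be the law of $x^\circ$. Call a matrix $A$ *$\beta$-dominated* if $|A_{yx}|\le\beta q_x$ for all $y,x$. By Hadamard's inequality, its principal minor on a set $S$ of size $j$ is at most $\beta^jj^{j/2}\prod_{x\in S}q_x$ in absolute value. Summing over $S$ and using $j^j\le e^jj!$ gives

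$$\big|[w^j]\det(I-wA)\big|\le\frac{\beta^jj^{j/2}}{j!}\le\frac{(\sqrt e\,\beta)^j}{\sqrt{j!}}.\tag{3}$$

By Asm. 3, $P_{zx}\le q_x$ for $x\ne z$, so $M$ is $(1/p)$-dominated. Put $D_0(w)=\det(I-wM)$. The matrix $(I+M)^{-1}M$ is $(3/p^2)$-dominated, and

$$1/D_0(-1)=\det\big(I-(I+M)^{-1}M\big).$$

By (3), $1/|D_0(-1)|$ is bounded by a constant depending only on $p$.

Let $M_z$ be row $z$ of $M$, so that $G_z(w)=u_z+wM_z(I-wM)^{-1}u$. The matrix determinant lemma gives

$$D_0(w)G_z(w)=(u_z-1)D_0(w)+\det\big(I-w(M-uM_z)\big).$$

Here $\|u\|_\infty\le1/p$, so $M-uM_z$ is $(2/p^2)$-dominated and (3) applies to both terms. Take $D=D_0/D_0(-1)$ and $U_z=DG_z$. $\square$

**Lemma 3.** *If $L\ge k\ge1$, then Probe($z,k,L$) satisfies $\mathbb E\tilde g_j=g_j(z)$ and $\mathbb E\tilde g_j^2\le60\,\theta^{2j+2}$ for all $j\le k$.*

*Proof.* Consider one block at an arm $x$, and let $a=P_{xx}\ge p$. The number of refusals is negative binomial, with mean $L(1-a)/a$ and variance $L(1-a)/a^2$. Given any positive value of this number, the first substitute $x'$ equals $y\neq x$ with probability $P_{xy}/(1-a)$. Hence

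$$\mathbb E\big[W\,\mathbb I[x'=y]\big]=M_{xy},\qquad\mathbb EW^2\le\theta^2+\frac{\theta}{Lp}\le\theta^2\Big(1+\frac2L\Big).$$

Wald's identity gives $\mathbb EA=u_x$, and $|A|\le1+W$ gives $\mathbb EA^2\le8\theta^2$. Condition successively on the blocks and use $8(1+2/L)^k\le8e^2\le60$. $\square$

Let $\bar e=\sum_je_j$ and $t_k=4C_0^2\sum_{j>k}(2C_0)^j/\sqrt{j!}$. Note that $\sum_{j>k}e_j\le t_k$ and $\log(1/t_k)\sim\frac12k\log k$.

**Lemma 4.** *Let $\tau=\max_{j\le k}\theta^{-j}|\hat g_j-g_j(z)|$. If $t_k\le1/2$, the output of Padé satisfies*

$$|\hat U(-1)-\mu_z|\le4\bar e^2(k+1)\theta^k\tau+t_k.$$

*Proof.* Truncate $D$ and $U_z$ at degree $k$. The truncated $D$ is at least $1/2$ at $w=-1$, and dividing both polynomials by this value gives a feasible pair. Since $DG_z=U_z$, the objective value of this pair is at most $2\bar e\tau$. The minimizer therefore satisfies

$$\big|[w^j](\hat DG_z-\hat U)\big|\le4\bar e\,\tau\theta^j\qquad(j\le k).$$

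Consider the polynomial

$$\Psi=\hat DU_z-\hat UD=D\,(\hat DG_z-\hat U).$$

By the second expression, its $j$th coefficient is at most $4\bar e^2\tau\theta^j$ in absolute value for $j\le k$. By the first, its $j$th coefficient is always at most $4\sum_ie_ie_{j-i}\le4C_0^2(2C_0)^j/\sqrt{j!}$ in absolute value. Finally, $\Psi(-1)=\mu_z-\hat U(-1)$. $\square$

*Proof of the upper bound in Thm. 4.* Let $k$ be the least integer with $t_k\le n^{-1/2}$, so that $k\sim\ell(n)$. Let $L=\lceil\log^2n\rceil$ and $r=\lfloor pn/(2L(k+1))\rfloor$. Run Padé($1,k,L,r$), and return $0$ if it needs more than $n$ pulls. That requires fewer than $pn/2$ of $n$ units to take their assignment, which has probability at most $e^{-p^2n/2}$.

By Lemma 3, $\mathbb E\tau^2\le60\theta^2(k+1)/r$. By Lemma 4, the root-mean-square error is at most $\theta^kn^{-1/2}(\log n)^{O(1)}$, as claimed. $\square$

For the remaining lower bounds we pass to an experiment in which every substitute is new. A *forest experiment* has $K$ named nodes and a finite set $\mathcal C$ of colors. Each name or color $v$ has a mean $\mu_v$, an acceptance probability $a_v$, and a distribution $R_v$ on $\mathcal C$. An unnamed node has a hidden color and takes on the parameters of that color.

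In each round, the experimenter pulls either an existing node or a new unnamed node of uniformly random color. A pull of $v$ returns a sign with mean

$$\tilde\mu_v=a_v\mu_v+(1-a_v)\sum_cR_v(c)\mu_c.$$

Independently, with probability $1-a_v$, it creates a child of $v$ with color drawn from $R_v$. The experimenter sees the child but not its color. Call the experiment *admissible* if, for some $\delta\le1/4$ and all $v,c$,

$$|\mu_v|\le\delta,\qquad(1+4\delta)(1-a_v)R_v(c)\le(1-p)/|\mathcal C|.\tag{4}$$

**Lemma 5.** *Consider a family of admissible forest experiments with common $K$ and $\mathcal C$, and a fixed horizon $n$. Its minimax root-mean-square error for $\mu_1$ is at most $\mathrm{Risk}_n(\mathcal N_p)$. If the named means always lie in $\mathcal F$ and include the largest mean, then its minimax value of $\mathbb E\sum_t(\mu^*-\mu_{Z_t})$ is at most $\mathrm{Regret}_n(\mathcal N_p,\mathcal F)/p$.*

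*Proof.* Add to the $K$ named treatments a pool with $H$ treatments of each color, labeled by a uniformly random permutation. A unit assigned $v$ takes $v$ with probability $a_v$. Otherwise it takes a uniformly random pool treatment of a color drawn from $R_v$. By (4) and Lemma 1(ii), with $q$ uniform on the pool, this is realized by an instance in $\mathcal N_p$ whose rewards are as in the forest experiment.

Any IAB algorithm can be run in the forest experiment. We give each new child a uniformly random unused pool label, and we treat a pull of an unused label as a pull of a new node. At most $2n$ pool labels are ever used. Given their colors, the IAB instance has two properties:

- The color of an unused label is within $2n/H$ of uniform in total variation.
- A substitute of a given color has an unused label with probability at least $1-2n/H$, and that label is then uniform among the unused ones.

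The two processes, including the colors of the used labels, can therefore be coupled to agree with probability at least $1-4n^2/H$. Estimates may be clipped to $[-1,1]$, so both losses are bounded. Let $H\to\infty$, and use (2) for the regret. $\square$

The next lemma hides one bit at the root in such a way that it can be detected only $k$ generations below.

**Lemma 6.** *Let $p\le1/2$. For large $k$, put $\eta=1/\log k$ and $\omega=\eta^2/\sqrt k$. There are two admissible forest experiments with $K=2$, indexed by $\zeta=\pm1$, with the following properties.*

*(i) Both named means lie in $[0,\eta]$, and all color means are at most $-\eta/5$.*

*(ii) The mean $\mu_2$ does not depend on $\zeta$, and $\mu_1=\mu_2+(-1)^k\zeta\Delta$, where $\Delta=\theta^k\omega^ke^{o(k)}\le\eta/5$.*

*(iii) For some $\bar\omega=(1+o(1))\omega$, the laws of the observations under any algorithm with a finite horizon satisfy*

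$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le5\bar\omega^{2k}\,\mathbb E_+[\text{number of pulls of unnamed nodes}].$$

*Proof.* *Construction.* Let $\gamma=\eta/\sqrt k$ and $\rho=(1+\gamma^2)^{k/2}=1+o(1)$. On $\{\pm1\}^k$ define

$$\psi(\xi)=1+\eta\operatorname{Im}\prod_{j=1}^k(1+\mathrm i\gamma\xi_j).$$

The product has modulus $\rho$ and uniform average $1$. So $\psi$ is a density with respect to the uniform distribution, and $\psi\le1+2\eta$. Under $\psi$, each $\xi_j$ has mean $\eta\gamma=\omega$.

The colors are the vectors $c=(c_0,\dots,c_k)\in\{\pm1\}^{k+1}$. To draw $c'\sim R_c$, draw $\xi\sim\psi$, let $c'_0$ be an independent uniform sign, and set

$$c'_j=c_{j-1}\xi_j\qquad(j=1,\dots,k).$$

Then $R_c(c')\le(1+2\eta)/|\mathcal C|$. Every color has acceptance probability $a$, defined by $(1+4\eta)(1+2\eta)(1-a)=1-p$. Thus $\vartheta=(1-a)/a$ tends to $\theta$. Let

$$\varphi(c)=\sum_{j=0}^k(-\vartheta\omega)^{k-j}c_j,$$

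so that $|\varphi|\le2$ for large $k$. Since $\mathbb Ec'_0=0$ and $\mathbb Ec'_j=\omega c_{j-1}$, all terms but one cancel in

$$a\varphi(c)+(1-a)\,\mathbb E\varphi(c')=a\,c_k.\tag{5}$$

Give color $c$ the mean $\frac\eta5(\varphi(c)-3)$. Named node $1$, the *root*, accepts and creates children as if it had color $c^\zeta=(\zeta,1,\dots,1)$, and its mean is $\frac\eta5(\varphi(c^\zeta)+2)$. Named node $2$ is always accepted, and its mean is the average of the two possible root means.

Now (4) holds with $\delta=\eta$. Properties (i) and (ii) hold with $\Delta=\frac\eta5(\vartheta\omega)^k$. By (5), the reward distribution of the root or of an unnamed node depends on its color only through $c_k$.

*Revealing more information.* For a node $v$ at depth $j\le k$ in the root's tree, call $s_v=c_j(v)$ its *spin*. The root's spin is $\zeta$. Whenever a node is created, we reveal all coordinates of its color except for spins at depths below $k$. This can only increase the divergence. Since $c_k$ is then known at every node, rewards carry no further information. Neither do acceptances, nodes below depth $k$, or nodes in other trees.

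Consider the creation of a node $v$ at depth $j\in[1,k]$ with parent $v'$. Revealing its non-spin coordinates amounts to revealing $c_0(v)$ and $(\xi_i)_{i\ne j}$. These are independent of the past and of all earlier spins. Let $\Gamma=\prod_{i\ne j}(1+\mathrm i\gamma\xi_i)$. Given the revealed coordinates, $\xi_j=s_{v'}s_v$ has mean

$$\omega_v=\frac{\eta\gamma\operatorname{Re}\Gamma}{1+\eta\operatorname{Im}\Gamma},\qquad|\omega_v|\le\bar\omega:=\frac{\omega\rho}{1-\eta\rho}.$$

In the chain rule for the divergence, therefore, only the spins at depth $k$ contribute.

*The information in one spin.* The algorithm's choices depend only on the revealed history and its own randomness. Given this history and $\zeta$, the hidden spins thus have law proportional to $\prod_v(1+\omega_vs_{v'}s_v)$, with the revealed spins held fixed.

Consider the path from the root to a depth-$k$ node whose spin is about to be revealed. Summing out the subtrees shows that the spins along this path form a Markov chain. Its transition probabilities are proportional to $(1+\omega_vs_{v'}s_v)(1+\lambda_vs_v)$, where $\lambda_v\in[-1,1]$ summarizes the revealed spins below $v$ and does not depend on $\zeta$. Hence

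$$\mathbb E[s_v\mid s_{v'}]=\frac{\omega_vs_{v'}+\lambda_v}{1+\omega_v\lambda_vs_{v'}}.$$

As a function of $s_{v'}\in\{\pm1\}$, this is affine with slope $\omega_v(1-\lambda_v^2)/(1-\omega_v^2\lambda_v^2)$, which is at most $\bar\omega$ in absolute value. Slopes multiply along the path. The conditional means of the new spin under $\zeta=\pm1$ therefore differ by at most $2\bar\omega^k$. Both lie in $[-\bar\omega,\bar\omega]$, because $\lambda_v=0$ at the new node.

Signs with means $b$ and $b'$ satisfy

$$\mathrm{KL}\le(b-b')^2/(1-b'^2).\tag{6}$$

Each depth-$k$ node thus contributes at most $5\bar\omega^{2k}$. Each is created by a distinct pull of an unnamed node, which proves (iii). $\square$

*Proof of the lower bound in Thm. 4.* Among the $k$ for which Lemma 6 holds, take the least with $10n\bar\omega^{2k}\le1$. The sequence $\log\omega^{-k}=k(\frac12\log k+2\log\log k)$ has increments $O(\log k)$, and $\bar\omega^k=\omega^ke^{o(k)}$. Hence $k\sim\ell(n)$ and $\omega^k=n^{-1/2}e^{o(k)}$.

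By Lemma 6(iii) and Pinsker's inequality, the two laws are within $1/2$ in total variation. Under one of them, the mean square error is therefore at least $\Delta^2/2$, and $\Delta=n^{-1/2}\theta^ke^{o(k)}$. Lemma 5 completes the proof. $\square$

# Proofs of Regret Bounds

*Proof of Thm. 5(a).* The first inequality holds because $\mathcal N_p\subset\mathcal M_p$. For the second, let $1-a=(1-p)/3$ and $\lambda=(1-a)/(12a)\le1/24$. For $f\in\mathcal F$, define a forest experiment with colors $c=\pm1$ by

$$\mu_z=\lambda f_z,\quad a_z=a,\quad R_z(c)=\frac{1+cf_z}2\quad(z\in[K]),\qquad\mu_c=-\frac{2+c}{12},\quad a_c=1.$$

It satisfies (4) with $\delta=1/4$. Its named means lie in $\mathcal F$ because $\mathcal F$ is star-shaped. Moreover, $\tilde\mu_z=-(1-a)/6$ does not depend on $f$.

This experiment can be simulated from the ordinary bandit with means $f$. Pulls of named nodes require no samples. When a child of $z$ is pulled for the first time, we pull the ordinary arm $z$ once and use the reward as the child's color. After $T$ simulated rounds, we choose a uniformly random round and recommend the node pulled in it, or arm $1$ if that node is unnamed.

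A round that pulls a named node contributes $\max f-f_{Z_t}=(\mu^*-\mu_{Z_t})/\lambda$ to the objective defining $\Phi_T$. Any other round contributes at most $2$, and in such a round $\mu^*-\mu_{Z_t}\ge1/12\ge2\lambda$. So every forest algorithm has worst-case $\mathbb E\sum_t(\mu^*-\mu_{Z_t})\ge\lambda\Phi_T(\mathcal F)$. Apply Lemma 5. $\square$

For part (b) we use Huber's theorem [18]. Let $A>1$ and $\epsilon>0$ be known, and suppose a coin has unknown heads probability $b\le(1-\epsilon)/A$. Then one can generate a flip with heads probability exactly $Ab$, using at most $9.5A/\epsilon$ flips of the coin in expectation.

**Lemma 7.** *Let $p>1/2$. For any instance in $\mathcal M_p$ and any $z$ with $\mu_z\in[0,1/2]$, one can generate a sign with mean exactly $\mu_z$ using $O(1)$ pulls in expectation.*

*Proof.* Choose $a\in(1/2,p)$ with $2a-1=2^{-r}$ for an integer $r$. Let $\vartheta=(1-a)/a<1$ and $Q=(P-aI)/(1-a)$. Then $Q$ is stochastic, and by (1),

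$$\mu=\frac1a\sum_{j\ge0}(-\vartheta)^jQ^j\tilde\mu.$$

We can take a step of $Q$ from $x$ as follows. Use refusals of $x$ and Huber's theorem to flip a coin with heads probability $(1-P_{xx})/(1-a)\le(1-p)/(1-a)<1$. On tails, stay at $x$. On heads, pull $x$ until a unit refuses, and move to the treatment it took. The unconditional expected cost of this last operation is at most $1/(1-a)$.

Draw $J$ with $\mathbb P(J=j)=(1-\vartheta)\vartheta^j$ for $j\ge0$, and take $J$ steps from $z$. Pull the arm reached and round $(-1)^JY$ to a sign without bias. The result has mean $(1-\vartheta)a\mu_z=2^{-r}\mu_z$.

It remains to double the mean $r$ times. For a mean $v\in[0,1/4]$, Huber's theorem and complementation transform the heads probability as

$$\frac{1+v}2\ \to\ \frac{2(1+v)}3\ \to\ \frac{1-2v}3\ \to\ \frac{1-2v}2\ \to\ \frac{1+2v}2.$$

Each doubling multiplies the expected cost by at most a constant. $\square$

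*Proof of Thm. 5(b).* Run any algorithm for the ordinary bandit, answering its pulls by Lemma 7. Then pull its recommendation in all remaining rounds. In the analysis we let the simulation finish even if it passes round $T$. Each round of simulation costs at most $2$, so by (2) the regret is at most $O(1)\,\mathbb EN+T\,\mathbb E(\mu^*-\mu_{\hat z})$. $\square$

*Proof of Thm. 5(c).* We may assume that $p\le1/2$, since $\mathcal N_p\subset\mathcal N_{1/2}$ otherwise. We may also assume that $T$ is large, by adjusting $C$. Write $\Lambda$ for any quantity bounded by $e^{O(\ell(T))}$. Call a quantity *negligible* if it is eventually smaller than every power of $1/T$. Take $k=O(\ell(T))$ with $t_k\le T^{-2}$, and let $L=\lceil\log^2T\rceil$.

*One linear rule serves all arms.* For $\alpha$ in the box $\mathcal B=[-2\bar e,2\bar e]^{k+1}$, define the bias

$$\beta_\alpha(z)=\sum_{i\le k}\alpha_ig_i(z)-\mu_z.$$

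With $D$ from Lemma 2, let $\alpha_i^*=\sum_{j=i}^k(-1)^j[w^{j-i}]D$. Then $|\alpha_i^*|\le\bar e$. Also, $\sum_i\alpha^*_ig_i(z)$ is the value at $-1$ of $U_z$ truncated at degree $k$, so $|\beta_{\alpha^*}(z)|\le T^{-2}$ for every $z$. Since $|g_i(z)|\le\theta^i/p$, every $\alpha$ in the cube $\mathcal B^*=\alpha^*+[-T^{-2},T^{-2}]^{k+1}$ satisfies $\max_z|\beta_\alpha(z)|\le1/T$.

The algorithm maintains a convex set of candidates for $\alpha^*$, initially $\mathcal B$. From now on $\alpha$ denotes its centroid.

*Simulated rewards.* To simulate a pull of $z\in[K]$, average $\sum_i\alpha_i\tilde g_i$ over $\Lambda$ probes of $z$, clip the average to $[-1,1]$, and round it to a sign without bias.

A block takes more than $2L/p$ pulls with negligible probability. So each summand is at most $\Lambda$ in absolute value outside a negligible event. Its second moment is at most $\Lambda$ by Lemma 3, so truncating it changes its mean negligibly. By Hoeffding's inequality, we can choose the number of probes so that the average is within $1/4$ of its mean outside a negligible event.

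If $|\beta_\alpha(z)|\le1/4$, clipping therefore occurs with negligible probability, and by Cauchy–Schwarz it changes the mean negligibly. The bias $b(z)$ of the simulated sign is always at most $2$ in absolute value. In all cases, then,

$$|b(z)|\le8\min\{|\beta_\alpha(z)|,1\}+1/T.\tag{7}$$

*Audits.* An audit of $z$ at precision $\epsilon\in[1/T,1]$ estimates $\mu_z$ by Thm. 4 and the $g_i(z)$ by Lemma 3, taking medians of $L$ independent repetitions. At expected cost $\Lambda/\epsilon^2$, this gives an affine function $\hat\beta$ that is within $\epsilon$ of $\alpha'\mapsto\beta_{\alpha'}(z)$ on all of $\mathcal B$, outside a negligible event. There will be only polynomially many audits, so the probability that any is inaccurate is negligible.

If $|\hat\beta(\alpha)|>2\epsilon$, we *cut* the convex set by intersecting it with $\{|\hat\beta|\le2\epsilon\}$. An accurate audit always preserves $\mathcal B^*$, and it cuts whenever $|\beta_\alpha(z)|>3\epsilon$. By Grünbaum's theorem [17], a half-space that excludes the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Accurate audits can therefore make only $O(k\log T)\le L$ cuts in total.

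*Attempts.* Let $\Phi=\Phi_T(\mathcal F)+1\le T$. Fix an ordinary bandit algorithm whose worst-case objective is at most $\Phi$. Call a run of it *good* if $N+T(\mu^*-\mu_{\hat z})\le8\Phi$. With unbiased rewards, a run is good with probability at least $7/8$.

An *attempt* runs this algorithm on simulated rewards for at most $8\Phi$ pulls and records its recommendation, if there is one. Then, for each simulated pull $z_t$ and each power of two $\epsilon\in[1/T,1]$, it audits $z_t$ at precision $\epsilon$ independently with probability $\min\{1,\epsilon^2\log T\}$. It stops at the first cut. An attempt uses $\Lambda\Phi$ rounds in expectation.

We claim that, given the past, an attempt produces a good run or a cut with probability at least $1/2$. Consider a hybrid run that uses simulated rewards as long as $\sum_tb(z_t)^2\le1/100$, counting the current pull, and unbiased rewards afterward. By (6), its divergence from the unbiased run is at most $1/75$, so their total variation distance is below $1/8$. With probability at least $3/4$, therefore, the actual run is good or has $\sum_tb(z_t)^2>1/100$.

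Suppose the latter holds. By (7), pulls with $|\beta_\alpha(z_t)|\le6/T$ contribute $o(1)$ to the sum. For every other pull, let $\epsilon_t\le1$ be the largest power of two with $3\epsilon_t<|\beta_\alpha(z_t)|$. Then $\epsilon_t\ge1/T$, and (7) gives $|b(z_t)|\le49\epsilon_t$. Hence $\sum_t\epsilon_t^2$ is at least a positive constant. The probability that none of the audits $(z_t,\epsilon_t)$ is selected is at most $\exp(-\log T\sum_t\epsilon_t^2)=o(1)$. Any of them cuts if it is accurate, which proves the claim.

*Selecting an arm.* Make $8L$ attempts. By the Azuma–Hoeffding inequality, at least $2L$ of them produce a good run or a cut, outside a negligible event. At most $L$ produce cuts. So some recorded arm has mean within $8\Phi/T$ of $\mu^*$.

Using Thm. 4 and medians, estimate the mean of every recorded arm to within $T^{-1/3}$. This takes $\Lambda T^{2/3}$ rounds and fails with negligible probability. Pull the arm with the largest estimate in all remaining rounds. The expected regret is at most $\Lambda(\Phi+T^{2/3})$. $\square$

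*Proof of Thm. 6.* For the upper bound, estimate each of $\mu_1$ and $\mu_2$ from $n=\lceil T^{2/3}\theta^{4\ell(T)/9}\rceil$ rounds, and then pull the arm with the larger estimate. Since $\ell(n)\sim\frac23\ell(T)$, Thm. 4 bounds the regret by

$$4n+2Tn^{-1/2}\theta^{2\ell(T)/3}e^{o(\ell(T))}=T^{2/3}\theta^{4\ell(T)/9}e^{o(\ell(T))}.$$

For the lower bound, use the experiments of Lemma 6. Fix an algorithm, and let $R$ be the larger of its two values of $\mathbb E\sum_t(\mu^*-\mu_{Z_t})$. By (i), it pulls unnamed nodes at most $5R/\eta$ times in expectation. If $R\le\eta\bar\omega^{-2k}/50$, then by (iii) the two laws are within $1/2$ in total variation.

In one experiment every pull of the root costs $\Delta$, and in the other every pull of another node costs at least $\Delta$. Total variation at most $1/2$ therefore implies $2R\ge\Delta T/2$. In either case,

$$R\ge\min\{\eta\bar\omega^{-2k}/50,\ \Delta T/4\}=e^{o(k)}\min\{\omega^{-2k},\ T\theta^k\omega^k\}.$$

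Among the $k$ for which Lemma 6 holds, take the least with $\omega^{-3k}\ge T\theta^k$. Then $k\sim\frac23\ell(T)$ and $\omega^{-3k}=T\theta^ke^{o(k)}$. Both terms in the minimum equal

$$(T\theta^k)^{2/3}e^{o(k)}=T^{2/3}\theta^{4\ell(T)/9}e^{o(\ell(T))}.$$

Lemma 5 completes the proof. $\square$
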